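\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Tesc}{T_{\mathrm{esc}}}
\newcommand{\Tmax}{T_{\max}}
\newcommand{\kcrit}{\kappa_{\mathrm{crit}}}

\title{Escape as a level crossing: a short proof of the escape theorem for input-driven Hopfield networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a two-timescale input-driven Hopfield network, slow feedback weakens the retrieved memory and strengthens its successor. Betteti, Martin, Pedersen, Zampieri and Baggio showed that if the two saliencies meet, the retrieved memory loses stability before it ceases to exist, and they characterized the escape time and the new saliency. We give a short, self-contained proof of this theorem. The reduced slow dynamics have a conserved quantity, which turns the hypothesis into a single inequality and the escape time into a level crossing of one fixed function. The same identity shows that the hypothesis is necessary and gives the critical gain for self-sustained retrieval for every admissible activation function.
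\end{abstract}

\section{Introduction}

A Hopfield network stores patterns as stable equilibria and recalls them by relaxation \citep{H82,H84}. To recall a sequence, it must also be able to leave an equilibrium. \citet{K86} and \citet{SK86} achieved this with delayed asymmetric couplings. Later models modulate the interactions \citep{HSX23} or let a slow population deform the energy \citep{KLSS25}.

The input-driven plasticity (IDP) model of \citet{BBBZ25} gives each memory a weight, called its saliency, and these weights determine which memories exist and are stable. \citet{BBZ26} drove the saliencies by slow feedback and solved the resulting dynamics for the HardTanh activation, for which a memory is stable as long as it exists. For smooth activations, stability can be lost earlier. This case is the subject of the main theorem of \citet[Theorem~1]{BMPZB26}. Their proof, the only one we know of, imports a stability criterion, studies an auxiliary stability function and its inverse, and then compares the two saliencies along the trajectory.

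In this note we replace that chain of results by a conservation law: the ratio of the two saliencies, plus a function of the source saliency, is constant in time. This has three consequences. First, the theorem follows in three short steps, with no auxiliary lemmas and no imported result on Hopfield networks. Second, its hypothesis becomes an explicit inequality that is necessary and sufficient for escape. Third, monotonicity of the saliency update and a formula for the critical gain, obtained in \citet{BMPZB26} by computation in one example, follow in general. The first is our main purpose, and its proof does not use the other two.

Finding the end of an orbit from a first integral is a classical device. It gives the final size of an epidemic in \citet{KM27}, and a recent use in slow-fast systems is \citet[Proposition~2]{BKS26}. Our contribution is to identify such an integral for the saliency dynamics and to base the proof on it.

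\section{The sequential IDP Hopfield model}\label{sec:model}

We recall the setting of \citet{BMPZB26} and derive the few facts about it that we need.

\paragraph{The two-timescale dynamics.}
The neural state $x\in\real^N$ and the saliency state $z\in\real^P$ obey
\begin{equation}\label{eq:model}
\begin{cases}
\varepsilon\dot x=F(x,z):=-x+M\diag(\Phi(z))M^\top\Psi(x),\\[1mm]
\phantom{\varepsilon}\dot z=-z+\frac{\kappa}{\sqrt N}AM^\top\Psi(x).
\end{cases}
\end{equation}
Here $M=N^{-1/2}[\xi^1,\dots,\xi^P]$ collects the memories, $\kappa>0$ is a gain, and $\Phi$ and $\Psi$ apply scalar functions $\phi$ and $\psi$ to each entry. The matrix $A$ encodes the transition graph. We fix a \emph{source} $\nu$ with a unique \emph{successor} $\mu\ne\nu$, so that $Ae_\nu=e_\mu$ in the standard basis of $\real^P$.

\begin{assumption}\label{ass}
\leavevmode
\begin{itemize}
\item[(i)] The memories $\xi^1,\dots,\xi^P\in\{\pm1\}^N$ are mutually orthogonal.
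\item[(ii)] The function $\psi\in C^1(\real)$ is odd, $\psi(+\infty)=1$, $\psi'(0)=1$, and $\psi'$ is positive and strictly decreasing on $[0,\infty)$.
\item[(iii)] The function $\phi$ is even and restricts to an increasing bijection of $[0,\infty)$, with inverse $\phi^{-1}$.
\end{itemize}
\end{assumption}

These are the hypotheses of \citet{BMPZB26}, where both $\psi'$ and $\phi$ are inverted on the positive half-line.\footnote{Theorem~\ref{thm:escape} also holds for a bounded, continuous, strictly increasing $\phi$ with $\phi(0)=0$. In (\ref{eq:gh}), put $h=+\infty$ wherever the argument of $\phi^{-1}$ is out of range. Then $h$ is continuous with values in $(0,\infty]$, and the proof is unchanged.} As in that paper, \emph{stable} means locally exponentially stable for the fast subsystem with $z$ frozen. We use one textbook fact: an equilibrium of a $C^1$ vector field is locally exponentially stable if and only if all eigenvalues of its Jacobian have negative real part \citep[Corollary~4.3]{Khalil}.

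\paragraph{Memory equilibria.}
Since $\psi'$ is strictly decreasing,
\begin{equation}\label{eq:concave}
\psi(\gamma)=\int_0^\gamma\psi'(u)\,du>\gamma\psi'(\gamma)\qquad(\gamma>0).
\end{equation}
Hence $f(\gamma):=\gamma/\psi(\gamma)$ has positive derivative and, with $f(0):=1$, is an increasing bijection from $[0,\infty)$ to $[1,\infty)$. Put $z_*:=\phi^{-1}(1)$ and define on $[z_*,\infty)$ the continuous, strictly increasing functions
\begin{equation}\label{eq:gh}
\gamma(s):=f^{-1}(\phi(s)),\qquad
g(s):=\psi(\gamma(s)),\qquad
h(s):=\phi^{-1}\!\left(\frac1{\psi'(\gamma(s))}\right).
\end{equation}
We have $\gamma(z_*)=0$. For $s>z_*$, inequality (\ref{eq:concave}) gives $\phi(h(s))>f(\gamma(s))=\phi(s)$. Thus
\begin{equation}\label{eq:facts}
h(z_*)=z_*,\qquad\text{and}\qquad h(s)>s,\quad 0<g(s)<1\quad\text{for }s>z_*.
\end{equation}
Because $\psi$ is odd, $M^\top\Psi(\gamma\xi^\nu)=\sqrt N\,\psi(\gamma)e_\nu$, and so $F(\gamma\xi^\nu,z)=(\phi(z_\nu)\psi(\gamma)-\gamma)\xi^\nu$. For $z_\nu\ge0$, a positive multiple of $\xi^\nu$ is therefore an equilibrium exactly when $z_\nu>z_*$ and the multiple is $x^\star:=\gamma(z_\nu)\xi^\nu$.

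\section{Slow saliency dynamics: a conservation law}\label{sec:slow}

This section states the results. Theorem~\ref{thm:escape} is proved in Appendix~\ref{app:proof}, and its consequences in Appendix~\ref{app:more}.

\paragraph{Two-memory reduction.}
Let $z(0)=Ze_\nu$ with $Z>z_*$. The reduced dynamics, which describe the limit $\varepsilon\to0^+$, are obtained by putting $x=x^\star$ in the slow equation of (\ref{eq:model}):
\begin{equation}\label{eq:reduced}
\dot z_\nu=-z_\nu,\qquad \dot z_\mu=-z_\mu+\kappa g(z_\nu).
\end{equation}
The other components stay at zero, and
\begin{equation}\label{eq:solution}
z_\nu(t)=Ze^{-t},\qquad z_\mu(t)=\kappa\int_0^te^{-(t-\tau)}g(Ze^{-\tau})\,d\tau\ge0.
\end{equation}
The source equilibrium $x^\star(t)$ exists for $0\le t<\Tmax:=\log(Z/z_*)$.

\paragraph{The escape theorem.}
The following is Theorem~1 of \citet{BMPZB26}, with their bound $\Tesc\ge\bar T$ made strict.

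\begin{theorem}[Escape condition and saliency update]\label{thm:escape}
Suppose that $z_\mu$ and $z_\nu$ meet in $[0,\Tmax)$, and let $\bar T$ be the first meeting time. Then there is $\Tesc\in(\bar T,\Tmax)$ such that $x^\star(t)$ is stable for $0\le t<\Tesc$ and loses stability at $\Tesc$, where its Jacobian has a zero eigenvalue with eigenvector $\xi^\mu$. This time is the smallest $T\in[0,\Tmax)$ with
\begin{equation}\label{eq:escape}
\kappa\int_0^Te^{-(T-\tau)}g(Ze^{-\tau})\,d\tau=h(Ze^{-T}),
\end{equation}
and the new saliency is $Z^+:=z_\mu(\Tesc)=h(Ze^{-\Tesc})$.
\end{theorem}

\paragraph{The conserved quantity.}
Both saliencies in (\ref{eq:reduced}) leak at the same rate, so the leak cancels in their ratio. What remains is an exact derivative. To express this, define for $s\ge z_*$
\begin{equation}\label{eq:QK}
Q(s):=\int_{z_*}^s\frac{g(u)}{u^2}\,du,\qquad K(s):=\frac{h(s)}s+\kappa Q(s).
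\end{equation}
The conservation law is
\begin{equation}\label{eq:law}
\frac{z_\mu}{z_\nu}+\kappa Q(z_\nu)=\kappa Q(Z).
\end{equation}
The function $K$ is the value of the left-hand side on the curve $z_\mu=h(z_\nu)$, which is the stability boundary. Escape therefore occurs when $K(z_\nu)$ first reaches the level $\kappa Q(Z)$. Since $K$ does not depend on $Z$, one function describes all transitions.

\begin{corollary}[Exact transition criterion]\label{cor:criterion}
The following are equivalent:
\begin{itemize}
\item[(a)] $z_\mu$ and $z_\nu$ meet in $[0,\Tmax)$;
\item[(b)] $\kappa Q(Z)>1$;
\item[(c)] $x^\star(t)$ is not stable for some $t\in[0,\Tmax)$.
\end{itemize}
In that case $\Tesc=\log(Z/y)$ and $Z^+=h(y)$, where $y$ is the largest root of $K(y)=\kappa Q(Z)$. If moreover $h(s)/s$ is nondecreasing, this root is unique and $x^\star(t)$ is a saddle for all $t\in(\Tesc,\Tmax)$.
\end{corollary}

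The last assertion can fail without its extra hypothesis, as Appendix~\ref{app:touch} shows.

\paragraph{Induced map and critical gain.}
Following \citet{BMPZB26}, we model repeated transitions by iterating $Z\mapsto Z^+$. Self-sustained retrieval then corresponds to an infinite orbit.

\begin{proposition}[Critical gain]\label{prop:gain}
The map $Z\mapsto Z^+$ is strictly increasing on its domain $\{Z>z_*:\kappa Q(Z)>1\}$. It has an infinite orbit if and only if
\begin{equation}\label{eq:gain}
\kappa\ge\kcrit:=\min_{s>z_*}\Gamma(s),\qquad\text{where}\quad
\Gamma(s):=\frac{h(s)}{s\,\bigl(Q(h(s))-Q(s)\bigr)}.
\end{equation}
Moreover, $\kcrit>4z_*$.
\end{proposition}

\section{Analytical illustration}\label{sec:examples}

We take $\phi(z)=|z|$, so that $z_*=1$, and consider the two activations used in \citet{BMPZB26}.

For $\psi(x)=x/(1+|x|)$ we have $g(s)=1-1/s$, $h(s)=s^2$ and $Q(s)=\frac12(1-1/s)^2$. Escape occurs exactly when $\kappa(1-1/Z)^2>2$, and then $Z^+=y^2$, where
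\[
y+\frac\kappa2\Bigl(1-\frac1y\Bigr)^2=\frac\kappa2\Bigl(1-\frac1Z\Bigr)^2 .
\]
The left-hand side increases with $y\ge1$, so the root is unique. Comparing it with $\sqrt Z$ shows that $Z^+-Z$ has the sign of $\kappa-\Gamma(\sqrt Z)$, where
\[
\Gamma(s)=\frac{2s^5}{(s-1)^2(2s+1)},\qquad
\frac{\Gamma'(s)}{\Gamma(s)}=\frac{4s^2-5s-5}{s(s-1)(2s+1)}.
\]
Thus $\Gamma$ decreases from $+\infty$ to its minimum $\kcrit\simeq12.74$ at $s=(5+\sqrt{105})/8$, and then increases to $+\infty$. For $\kappa>\kcrit$ there are two fixed points, and $Z^+>Z$ exactly between them. Since the map is continuous and increasing, the lower one repels and the upper one attracts. This recovers the conclusions of \citet[Appendix~D.2]{BMPZB26} without implicit differentiation.

For $\psi=\tanh$ we have $h(s)/s=\sinh(2\gamma)/(2\gamma)$ with $\gamma=\gamma(s)$, which increases with $s$. By Corollary~\ref{cor:criterion}, the escape equation again has at most one root, and the source is a saddle after escape. Proposition~\ref{prop:gain} gives $\kcrit>4$, here and for every other activation in Assumption~\ref{ass}. For comparison, the threshold in the HardTanh model of \citet{BBZ26}, which also has $z_*=1$, is exactly $4$.

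\section{Limitations and future research}

Like the original theorem, our results concern orthogonal memories and the reduced dynamics. They locate the loss of stability. They do not describe the fast jump that follows or its delay for $\varepsilon>0$. The iteration in Proposition~\ref{prop:gain}, also like the original one, resets the saliencies of earlier memories to zero. The left-hand side of (\ref{eq:law}) is conserved for any initial successor saliency, so it may help in treating short cycles, where these residual saliencies matter.

\newpage
\appendix
\noindent\textbf{\Large Appendix}

\section{The escape theorem: one level crossing}\label{app:proof}

\subsection{Proof of Theorem~\ref{thm:escape}}

\begin{proof}
\emph{Step 1: the stability boundary.}
Since $\psi'$ is even and $\xi^\nu$ has entries $\pm1$, the Jacobian of $F(\cdot,z)$ at $x^\star$ is
\[
-I+\psi'(\gamma(z_\nu))\,M\diag(\Phi(z))M^\top .
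\]
It equals $-I$ on the orthogonal complement of $\xi^\nu$ and $\xi^\mu$. For $\sigma\in\{\nu,\mu\}$, the vector $\xi^\sigma$ is an eigenvector with eigenvalue $\psi'(\gamma(z_\nu))\phi(z_\sigma)-1$, which by (\ref{eq:gh}) has the sign of $z_\sigma-h(z_\nu)$. For $\sigma=\nu$ this is negative by (\ref{eq:facts}). So $x^\star$ is stable if and only if $z_\mu<h(z_\nu)$, and equality gives a zero eigenvalue on $\xi^\mu$.

\medskip\noindent\emph{Step 2: the conservation law.}
By (\ref{eq:reduced}),
\[
\frac{d}{dt}\,\frac{z_\mu}{z_\nu}=\frac{\kappa g(z_\nu)}{z_\nu}=-\kappa\,\frac{d}{dt}Q(z_\nu).
\]
With $z_\nu(0)=Z$ and $z_\mu(0)=0$, this proves (\ref{eq:law}). Equivalently,
\begin{equation}\label{eq:gap}
\frac{h(z_\nu)-z_\mu}{z_\nu}=K(z_\nu)-\kappa Q(Z).
\end{equation}

\medskip\noindent\emph{Step 3: the level crossing.}
At time $\bar T$, identity (\ref{eq:law}) reads $\kappa Q(Z)=1+\kappa Q(z_\nu(\bar T))>1$. Hence
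\[
K(z_*)=1<\kappa Q(Z)<K(Z).
\]
By continuity there is a largest $y\in(z_*,Z)$ with $K(y)=\kappa Q(Z)$, and $K>\kappa Q(Z)$ on $(y,Z]$. Put $\Tesc:=\log(Z/y)\in(0,\Tmax)$. By (\ref{eq:gap}), we have $z_\mu<h(z_\nu)$ before $\Tesc$ and $z_\mu=h(z_\nu)$ at $\Tesc$. This gives the formula for $Z^+$ and, by Step~1, the statements on stability. It also shows that $\Tesc$ is the smallest solution of (\ref{eq:escape}), whose two sides are $z_\mu(T)$ and $h(z_\nu(T))$. Finally, on $[0,\Tesc]$ the ratio $z_\mu/z_\nu$ goes from $0$ to $h(y)/y>1$, so $\bar T<\Tesc$.
\end{proof}

\subsection{Comparison with the original proof}

The linearization, inequality (\ref{eq:concave}) and the intermediate value theorem are common to both proofs. The stability criterion rederived in Step~1 is due to \citet{BBBZ25}, and the use of the evenness of $\psi'$ to simplify the Jacobian also appears in \citet{BBZ26}.

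The proof in \citet{BMPZB26} quotes the existence and stability criteria (Theorems~2 and~3 there). It then inverts $\psi'$ to build a stability function, and establishes an inversion formula and inequalities for that function (Definition~1, Lemma~1 and Corollary~4). Finally it follows $\delta=z_\mu-z_\nu$ from $\bar T$ to $\Tmax$ to show that the successor stays ahead (Lemma~4). The proof above needs neither the stability function nor the comparison lemma. After Step~2, the hypothesis only says that a constant exceeds $1$.

This also avoids a slip in the proof of that Lemma~4, which asserts that $\delta$ is strictly increasing. In fact $\dot\delta=-\delta+\kappa g(z_\nu)$ tends to $-z_*(\kappa Q(Z)-1)<0$ as $t\to\Tmax$. The lemma itself is correct, and its proof can be repaired by using $e^t\delta$ in place of $\delta$.

\section{The level equation: further consequences}\label{app:more}

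\subsection{Proof of Corollary~\ref{cor:criterion}}

\begin{proof}
Step~3 derives (b) from (a), and then (c) from (b) alone. If (c) holds, Step~1 gives a time at which $z_\mu\ge h(z_\nu)>z_\nu$. Since $z_\mu(0)<z_\nu(0)$, statement (a) follows. For $s\ge Z$ we have $K(s)>\kappa Q(s)\ge\kappa Q(Z)$, so the root found in Step~3 is the largest one in $[z_*,\infty)$. More precisely,
\begin{equation}\label{eq:max}
y=\max\{s\ge z_*:K(s)\le\kappa Q(Z)\}.
\end{equation}
If $h(s)/s$ is nondecreasing, then $K$ is strictly increasing. The root is then unique, and (\ref{eq:gap}) is negative on $(\Tesc,\Tmax)$. By Step~1, the eigenvalue on $\xi^\mu$ is positive there and all others are negative.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gain}}

\begin{proof}
By (\ref{eq:max}), $y$ is nondecreasing in $Z$. It is strictly increasing, because $K(y)=\kappa Q(Z)$ and $Q$ is injective. The same then holds for $Z^+=h(y)$.

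Since $g<1$, we have $Q(h(s))-Q(s)<1/s-1/h(s)$, and so
\[
\Gamma(s)>\frac{h(s)^2}{h(s)-s}\ge4s .
\]
Also $\Gamma(s)\to\infty$ as $s\downarrow z_*$. Hence the continuous function $\Gamma$ attains its minimum, and this minimum exceeds $4z_*$.

Suppose that $\kappa\ge\Gamma(s)$ for some $s>z_*$, that is, $K(s)\le\kappa Q(h(s))$. Every $Z\ge h(s)$ then satisfies $\kappa Q(Z)\ge K(s)>1$. So $Z^+$ is defined, and $Z^+\ge h(s)$ by (\ref{eq:max}). The orbit of $Z$ is therefore infinite.

Conversely, let $(Z_n)$ be an infinite orbit. It is monotone because the map is increasing, and bounded because $z_\mu<\kappa$ in (\ref{eq:solution}). Its limit satisfies $\kappa Q(Z_\infty)\ge1$, so $Z_\infty>z_*$. By (\ref{eq:facts}), $h$ is a homeomorphism of $[z_*,\infty)$, so $Z_\infty=h(s)$ for some $s>z_*$. Passing to the limit in $K(h^{-1}(Z_{n+1}))=\kappa Q(Z_n)$ gives $K(s)=\kappa Q(h(s))$. Thus $\kappa=\Gamma(s)\ge\kcrit$.
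\end{proof}

\subsection{An example of tangential loss of stability}\label{app:touch}

Under Assumption~\ref{ass} alone, the critical eigenvalue can touch zero at $\Tesc$ without changing sign. So Theorem~\ref{thm:escape} cannot be strengthened to say that the source becomes a saddle immediately after $\Tesc$.

Take $\psi(x)=x/(1+|x|)$, so that $g=1-1/\phi$ and $h(s)=\phi^{-1}(\phi(s)^2)$. Let $\kappa=15$ and $a=1.01$. On $[0,\infty)$, let $\phi$ be the identity outside $(1,6)$ and let it interpolate linearly the values $1,a^2,a^3,a^4,a^6,6$ at $1,2,\dots,6$. Then $z_*=1$, $h(2)=4$ and $h(3)=5$. On $[1,3]$ we have $g\le1-a^{-3}<0.03$, so $Q(3)<0.02$. Therefore
\[
K(3)<\frac53+0.3<2<K(2),\qquad
\kappa Q(\infty)>15\int_6^\infty\frac{1-1/u}{u^2}\,du=\frac{55}{24}>2 .
\]
Since $K>\kappa Q$, it follows that $K$ attains a minimum $c\in(1,2)$ on $[2,\infty)$, and that some $Z$ has $\kappa Q(Z)=c$. For this $Z$, Corollary~\ref{cor:criterion} shows that the hypothesis of Theorem~\ref{thm:escape} holds, and that $y>2$ is the largest minimizer of $K$ on $[2,\infty)$. By (\ref{eq:gap}) and Step~1, no eigenvalue is positive while $z_\nu$ decreases from $y$ to $2$, and the source is stable again at $z_\nu=2$.

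\end{document}
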